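# Characterization of the rates of convergence of absolutely expedient learning algorithms in a non-discrete space of actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize all absolutely expedient reinforcement schemes on a non-discrete set of actions and determine how fast they can learn. Suppose that the initial measure is non-atomic and gives mass at least $\kappa t^d$ to the actions within $t$ of the optimal penalty. For nondecreasing $\ell$, we prove that some absolutely expedient scheme has worst-case excess penalty $O((\ell(n)/n)^{1/(d+2)})$ if and only if $\sum 1/(n\ell(n))<\infty$. The scheme constructed is optimal with probability one in every measurable environment. In contrast, the linear reward-inaction scheme has no polynomial worst-case rate, whatever its step sizes.

## 1. Introduction

A learning automaton tries to minimize an unknown penalty probability by selecting random actions and modifying their distribution. It is absolutely expedient when every step lowers the conditional expectation of the average penalty, in every environment.

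For finitely many actions, conditions for this property go back to Lakshmivarahan and Thathachar (1973). Börgers, Morales and Sarin (2004) studied general rules, and Oyarzun (2014) completed their characterization by means of a quadratic form. For actions in $\mathbb R^m$, Rivero (2003) considered schemes that ignore unfavorable responses and whose coefficients do not depend on the selected action. He proved that the only absolutely expedient ones are of linear reward-inaction type. He also stated that suitable steps lead near the optimum with probability close to one.

Optimality with probability one was obtained by Lamberton, Pagès and Tarrès (2004) for two actions, and by Oyarzun and Ruf (2014) for more general rules. Sariev, Fortini and Petrone (2023) obtained it for an urn with infinitely many colors, with rates when the optimal value is isolated. Polynomial rates on a continuum are known for bandit algorithms that are not required to be absolutely expedient (Kleinberg, Slivkins and Upfal (2008); Carpentier and Valko (2015); Pilliat (2025)). To my knowledge, the rates compatible with absolute expediency in a non-discrete space had not been determined.

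Theorem 1 removes the structural assumptions from Rivero's characterization. It permits steps that transfer probability while leaving the expected penalty unchanged, and Theorem 2 uses such steps to obtain an optimal scheme. Theorem 3, the main result, is a necessary and sufficient condition for a rate to be attainable. Theorem 4 shows that neither Rivero's schemes nor the monotone rules of Börgers, Morales and Sarin reach the optimal exponent.

## 2. Reinforcement schemes

Let $\mathcal A$ be a standard Borel space, for example a Borel subset of $\mathbb R^m$. An environment is a measurable function $c:\mathcal A\to[0,1]$, and $r=1-c$ is the reward probability. We write $\nu(f)=\int f\,d\nu$, and $\delta_\alpha$ for the unit mass at $\alpha$.

At time $n$ the automaton selects $\alpha(n)$ with distribution $P_n$. The response is $\beta(n)=1$ (unfavorable) with probability $c(\alpha(n))$, and $\beta(n)=0$ otherwise. A *scheme* computes $P_{n+1}$ measurably from the past, the pair $(\alpha(n),\beta(n))$ and private random variables, without knowing $c$. Let $\mathcal H_n$ be the history up to the computation of $P_n$, and put
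$$\mu=P_0,\qquad M(n)=P_n(c),\qquad c^*=\operatorname{ess\,inf}_\mu c,\qquad r^*=1-c^*.$$

A scheme is *non-degrading* if $E(M(n+1)\mid\mathcal H_n)\le M(n)$ after every history and for every $c$. It is *absolutely expedient* if, in addition, the inequality is strict whenever $c$ is not $P_n$-a.s. constant. The linear reward-inaction scheme is
$$P_{n+1}=P_n+(1-\beta(n))\,\varepsilon_n(\delta_{\alpha(n)}-P_n),\tag{1}$$
where $\varepsilon_n\in[0,1]$ is $\mathcal H_n$-measurable. It includes the urn of Sariev, Fortini and Petrone with binary reinforcement.

When $P_n$ is written as a finite mixture $\sum p_i\nu_i$, the automaton first draws a component and then draws an action from it. With $r_i=\nu_i(r)$, the variable
$$\hat r_i=(1-\beta(n))\,\mathbf 1\{\text{component } i\text{ is drawn}\}/p_i$$
has conditional mean $r_i$. Its value and its conditional variance are at most $1/p_i$.

## 3. Characterization of absolute expediency

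Fix a history and put $P=P_n$. Let $Q_b(\alpha,\cdot)$ be the mean of $P_{n+1}$ given $\alpha(n)=\alpha$ and $\beta(n)=b$. These two Markov kernels do not depend on $c$. For bounded measurable $f$ define
$$\mathcal E(f)=\int f\,(Q_0f-Q_1f)\,dP.$$
The next theorem extends the finite characterization of Oyarzun (2014). As in Rivero (2003), necessity is obtained by perturbing a constant environment.

**Theorem 1** *A scheme is non-degrading if and only if, after every history,*
$$PQ_0=PQ_1=P\quad\text{and}\quad\mathcal E(f)\ge0\ \text{ for all bounded measurable } f.\tag{2}$$
*It is absolutely expedient if and only if, in addition, $\mathcal E(f)>0$ whenever $f$ is not $P$-a.s. constant.*

PROOF: Conditioning on the action and the response gives
$$E(M(n+1)\mid\mathcal H_n)-M(n)=(PQ_0-P)(c)-\mathcal E(c).\tag{3}$$

SUFFICIENT CONDITION: Under (2), the right side equals $-\mathcal E(c)$.

NECESSARY CONDITION: Take $c=x+tf$, with $0<x<1$ and $|t|$ small. Then (3) equals
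$$t\,[(1-x)PQ_0+xPQ_1-P](f)-t^2\mathcal E(f).$$
This is nonpositive for both signs of $t$, so the linear term vanishes for every $x$ and $f$. Hence $PQ_0=PQ_1=P$. The remaining term gives the weak or strict inequality for $\mathcal E(f)$. ■

Rivero's theorem is the case $Q_1(\alpha,\cdot)=P$, $Q_0(\alpha,\cdot)=P+\varepsilon(\delta_\alpha-\Psi)$ with $\varepsilon>0$. There (2) forces $\Psi=P$, and $\mathcal E(f)=\varepsilon\operatorname{Var}_Pf$.

By (2), $P_n(B)$ is a martingale for every set $B$ in the *flat* environment $c\equiv1/2$. In any environment, the law of a finite history is absolutely continuous with respect to its flat law. Therefore a $\mu$-null set is almost surely $P_n$-null, and $M(n)\ge c^*$ a.s.

## 4. Convergence and optimality

We first need a rule for choosing among finitely many components. It is a first-order form of the algorithm of Audibert and Bubeck (2009), and its potential is the Tsallis potential associated with that algorithm. Denisov and Walton (2020) study a related rule with exponent $2$ in place of $3/2$.

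**Lemma 1** *Let the action distribution be a fixed measure plus $\omega\sum_{i=1}^{K'}p_i\nu_i$, where $\omega\ge1/2$ and $p$ is a positive probability vector. Let $T\ge4K'$ and $\eta=T^{-1/2}$, and put $\sigma=\sum p_i^{3/2}$, $\pi_i=p_i^{3/2}/\sigma$. When component $j$ is drawn and the response is favorable, set*
$$p_i\leftarrow p_i+\eta\sqrt{p_j}\,(\mathbf 1\{i=j\}-\pi_i)\quad\text{for all } i.$$
*Otherwise change nothing. This rule keeps $p$ positive and is non-degrading. For every $i$,*
$$r_i-E\,[p(T)\cdot r]\le30\,\big(\sqrt{K'}+p_i(0)^{-1/2}\big)/\sqrt T.$$

PROOF: We have $\sigma\ge K'^{-1/2}$, $p_j\le\sigma^{2/3}$ and $\sum p_j^2\le\sigma^{4/3}$. The relative change $v_i$ of $p_i$ therefore satisfies $v_i\ge-\eta\sigma^{-1/3}\ge-1/2$ and, conditionally on the past,
$$Ev_i^2\le\eta^2\Big(1+p_i\sum_jp_j^2/\sigma^2\Big)\le2\eta^2.$$
The mean change of $p_i$ is $\omega\eta p_i^{3/2}(r_i-\pi\cdot r)$. Thus the mean change of $p\cdot r$ is $\omega\eta\sigma\operatorname{Var}_\pi r\ge0$.

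Put $\Phi=\sum_j\sqrt{p_j}+p_i^{-1/2}$ and $\rho_t=r_i-E[p(t)\cdot r]$. Concavity of the square root, together with $(1+v)^{-1/2}\le1-v/2+v^2$ for $v\ge-1/2$, gives
$$E\Phi_{t+1}\le(1+2\eta^2)E\Phi_t-\omega\eta\rho_t/2.$$
The sequence $\rho_t$ is nonincreasing, and we may assume $\rho_T>0$. Dividing by $(1+2\eta^2)^{t+1}\le e^2$ and summing over $t<T$ yields $\omega\eta T\rho_T\le2e^2\Phi_0$. Finally, $4e^2<30$. ■

### The scheme

Fix $d>0$ and a positive nonincreasing sequence $(s_k)$ with $\sum s_k\le1/200$, so that $ks_k\le1/200$. The scheme runs in stages $k=1,2,\dots$. In stage $k$ put
$$h=2^{-k},\quad s=s_k,\quad K=\lceil h^{-d}\rceil,\quad N=\Big\lceil\frac{AK}{ksh^2}\Big\rceil,\quad T=kN,$$
where $A=A(d)\ge1$ is chosen below. The stage starts from
$$(1-x)I+x\mu,\qquad h/2\le x\le1/4,$$
where the probability measure $I$ is called the incumbent. Initially $I=\mu$ and $x=1/4$. Primes will denote values for the next stage.

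The stage compares $I$ with new actions sampled from $\mu$, as is usual for infinitely many-armed bandits. The difficulty is that a poor $\mu$ must have a very small weight $x$, whereas the new actions need total weight about $s$ to be compared in time. The second phase raises their weights without changing the expected penalty. It screens them by successive elimination (Even-Dar, Mannor and Mansour (2006)).

*Phase 1 (one step).* Ignore the response and sample independent candidates $a_1,\dots,a_K$ from $\mu$. Transfer weight $sx/K$ from the component $\mu$ to each $\delta_{a_i}$. Denote the current weights by $p_I,p_\mu,p_1,\dots,p_K$.

*Phase 2 (rounds $j=0,\dots,k+1$, of $N$ steps each).* Put
$$z_j=2^jx,\qquad w_j=sz_j/K,\qquad u=h/\sqrt x,\qquad u_j=kh/\sqrt{z_j}.$$
Write $\bar r$ for the average of $\hat r$ over a round. Round $0$ changes no weights and computes $\hat\Delta=\bar r_I-\bar r_\mu$. The *test is positive* if $32u\le\hat\Delta\le2$. If it is negative, the rest of the phase is idle.

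If it is positive, let $J$ be the largest integer with
$$z_J\le\min\{1,(x\hat\Delta/h)^2\}.$$
Then $2\le J\le k+1$. Let $S_0=\{1,\dots,K\}$. For $1\le j\le J$, let $S_j$ consist of those $i\in S_{j-1}$ for which $\bar r_i\ge\bar r_I-2u_{j-1}$ in round $j-1$. With $\gamma=w_j/(N\hat\Delta)$, each step of round $j$ is
$$p_i\leftarrow p_i+\gamma(\hat r_I-\hat r_\mu)\quad(i\in S_j),\qquad p_\mu\leftarrow p_\mu+\gamma\sum_{i\in S_j}(\hat r_i-\hat r_I),\tag{4}$$
with $p_I$ adjusted to keep total mass one. Before each such step we check that
$$p_I\ge1/4,\qquad p_\mu\ge3x/4,\qquad p_i\ge w_j/4\quad(i\in S_j).\tag{5}$$
At the first failure of (5), or after round $J$, the rest of the phase is idle.

We have $N\hat\Delta x\ge Nh^2/2\ge100$. Hence one step changes $p_i$ by at most $2\gamma/x\le w_j/50$, and $p_\mu$ by at most $4\gamma/w_j\le x/25$. Throughout the phase, therefore,
$$p_I\ge1/8,\qquad p_\mu>x/2,\qquad p_i\ge w_0/4\quad(1\le i\le K).\tag{6}$$

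*Phase 3 ($T$ steps).* Set $x'=(1-2s)x$ after a negative test, and $x'=\min\{x/2,h/\hat\Delta\}$ after a positive one. Then $h/4\le x'<p_\mu$. Keep $x'\mu$ fixed and apply Lemma 1 to the remaining mixture of $K+2$ components. Its final normalized value is $I'$.

*Interruption.* This device serves only to make the improvement strict. At the start of each step, interrupt the stage with probability $h^2$ divided by the length of the stage. From that step to the end of the stage, write the action distribution as $(h/4)\mu+(1-h/4)\nu$. Whenever $\nu$ is drawn and the response is favorable, replace $\nu$ by $(\nu+\delta_{\alpha(n)})/2$. Finish with $x'=h/4$ and $I'=\nu$.

### The good event

Put
$$g=r^*-r_I\ge0,\qquad\Delta=r_I-r_\mu,\qquad\Gamma=g+\Delta=r^*-\mu(r).$$
The number $\Gamma$ is nonrandom and is the same in all stages.

Call the stage *good* if it is not interrupted and, in each round $j$ that is run, all partial sums of $\hat r-r$ over non-idle steps are bounded in absolute value by $Nh$ for $I$, by $Nu$ for $\mu$, and by $Nu_j$ for $i\in S_j$. Round $0$ is included.

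We use Freedman's inequality (1975). If a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$, then its absolute value reaches $a$ with probability at most $2\exp(-a^2/(2v+2ab/3))$.

For a component of weight at least $w$, a deviation $N\theta$ with $\theta\le3/2$ thus has probability at most $2\exp(-Nw\theta^2/3)$. Here $h\le u\le1$ and $h\le u_j\le k\sqrt{2h}\le3/2$. By (5), each exponent is at least $A\min\{k,2^{dk}\}/12$. There are at most $(k+2)(K+2)$ conditions, so we can choose $A=A(d)$ such that every stage is good with probability at least $1-2h^2$.

In a good stage $|\hat\Delta-\Delta|\le2u$, and $\hat\Delta\ge32u$ implies $\hat\Delta\le16/15$. Consequently
$$\begin{aligned}&\text{negative test:}&&\Delta\le34u;\\&\text{positive test:}&&|\hat\Delta-\Delta|\le2u\le\hat\Delta/16,\quad\Gamma\ge\Delta\ge h.\end{aligned}\tag{7}$$

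**Lemma 2** *In a good stage with a positive test and $g\le\Delta$, condition (5) never fails. Every candidate with $r_i\ge r_I$ ends Phase 2 with weight at least $7w_J/8$.*

PROOF: We bound the weights after any number of executed steps. By (7), a complete round $j$ adds between $7w_j/8$ and $9w_j/8$ to each $p_i$ with $i\in S_j$. An initial part of the round adds between $-w_j/16$ and $9w_j/8$. Thus $p_i\ge3w_j/8$ during round $j$ for $i\in S_j$, and the candidates together never weigh more than $3s$.

For $i\in S_j$, the elimination rule gives $r_i-r_I\ge-4u_{j-1}\ge-6u_j$. Also $r_i-r_I\le g\le2\hat\Delta$. The change of $p_\mu$ over any initial part of round $j$ therefore lies between $-8Kw_ju_j/\hat\Delta$ and $2Kw_j+2Kw_ju_j/\hat\Delta$. By the choice of $J$,
$$\sum_{j=1}^J\frac{Kw_ju_j}{\hat\Delta}=\frac{ksh}{\hat\Delta}\sum_{j=1}^J\sqrt{z_j}\le\frac72\,ksx\le\frac x{50}.$$
Hence $(1-s-8/50)x\le p_\mu\le x+4s+x/25$. These bounds imply (5), so the next step is also executed. A candidate with $r_i\ge r_I$ passes every elimination, and round $J$ gives it the stated weight. ■

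**Theorem 2** *The scheme is absolutely expedient, and $M(n)\to c^*$ almost surely in every environment. More precisely, let $t_k$ be the end of stage $k$, let $\bar g_k$ be the expectation of $g$ in that stage, and let $b_k=E[r^*-\max_{i\le K}r(a_i)]$. With $C$ depending only on $d$,*
$$\bar g_{k+1}\le\bar g_k/4+b_k+C2^{-k},\qquad EM(t_k)-c^*\le\bar g_{k+1}+\bar g_k+C2^{-k}.\tag{8}$$

PROOF: *Absolute expediency.* Phase 1 preserves the mean of $P_n$. Under (4), the mean change of $P_n(r)$ is
$$\gamma\sum_{i\in S_j}\big[(r_I-r_\mu)(r_i-r_I)+(r_i-r_I)(r_\mu-r_I)\big]=0.$$
Phase 3 is non-degrading by Lemma 1. After every history, the interruption rule is used with positive probability, and it lowers the expected penalty by $\frac12(1-h/4)\operatorname{Var}_\nu c$. The weight of $\mu$ always exceeds $h/4$ during the stage, so $\nu$ and $P_n$ have the same null sets. This gives strictness.

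*The weight of $\mu$ is not too small.* Put $y=\min\{1,h/\Gamma\}$, with $y=1$ if $\Gamma=0$, and $Y=\max\{1,y/x\}$. In a good stage with a negative test, $Y'\le Y/(1-2s)$. In a good stage with a positive test, (7) gives $y'=y/2=h/(2\Gamma)$, so
$$y'/x'=\max\{y/x,\hat\Delta/(2\Gamma)\}\le Y.$$
In all cases $Y'\le4/h$. Thus $EY'\le EY/(1-2s)+8h$, and $EY\le C$ in every stage.

*The new incumbent.* Couple the stage with a copy in which interruption is suppressed. This changes $Eg'$ by at most $h^2$. In the copy, let $p$ be the weight, after Phase 2, of a component with the largest reward among $I,\delta_{a_1},\dots,\delta_{a_K}$. Put $\Lambda=(s/(Kp))^{1/2}$. Lemma 1 and $T\ge K/(sh^2)$ give
$$\bar g_{k+1}\le b_k+30h(1+E\Lambda)+h^2.$$
By (6), $\Lambda\le2/\sqrt x$ always. There are four cases.

(i) If the stage is not good, then $\Lambda\le3/\sqrt h$. This has probability at most $2h^2$.

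(ii) If $g>\Delta$, then $\Gamma<2g$, so $\Lambda\le2\sqrt{Y/y}\le2\sqrt{Y(1+2g/h)}$.

(iii) If the stage is good, $g\le\Delta$ and the test is negative, then $\Gamma\le68h/\sqrt x$. Thus $\sqrt x\le68y$ and $\Lambda\le136Y$.

(iv) If the stage is good, $g\le\Delta$ and the test is positive, then $\hat\Delta\ge\Gamma/3$ and $y=h/\Gamma$. Thus $h/(x\hat\Delta)\le3Y$ and $z_J\ge1/(18Y^2)$. Lemma 2 gives $p\ge7w_J/8$, so $\Lambda\le5Y$.

By Cauchy–Schwarz, $E\Lambda\le C(1+\sqrt{\bar g_k/h})$. Since $C\sqrt{h\bar g_k}\le\bar g_k/4+C^2h$, the first part of (8) follows.

*The weight of $\mu$ is not too large.* We have
$$M(t_k)-c^*=(1-x')g'+x'\Gamma\le g'+g+x'\Delta.$$
By (7), $x'\Delta\le34h$ in a good stage. This proves the second part of (8).

Finally, $b_k\to0$ by the definition of $r^*$, so $EM(t_k)\to c^*$. As $M(n)-c^*$ is a nonnegative supermartingale, it tends to zero almost surely. ■

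In particular, let $\mathcal A\subset\mathbb R^m$ be compact and equal to the support of $\mu$, and let $c$ be continuous with a unique minimizer. Then $P_n$ almost surely converges in law to the unit mass at that action.

## 5. Characterization of the attainable rates

From now on $\mu$ is non-atomic. Fix $d>0$ and $0<\kappa\le1/4$, and let $\mathcal C$ be the class of environments satisfying
$$\mu\{c\le c^*+t\}\ge\kappa t^d\qquad(0<t\le1).$$
The worst-case excess penalty of a scheme is $R(n)=\sup_{c\in\mathcal C}(EM(n)-c^*)$. Below, constants $C$ may depend on $d,\kappa,\ell$ and the scheme. They never depend on the time, the stage or the partition used.

**Theorem 3** *Let $\ell:[1,\infty)\to[1,\infty)$ be nondecreasing. There is an absolutely expedient scheme with*
$$R(n)=O\big((\ell(n)/n)^{1/(d+2)}\big)\tag{9}$$
*if and only if*
$$\sum_{n\ge1}\frac1{n\,\ell(n)}<\infty.\tag{10}$$
*Condition (10) is necessary even for non-degrading schemes.*

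PROOF: For any $a>0$, condition (10) is equivalent to $\sum_k1/\ell(2^{ak})<\infty$.

SUFFICIENT CONDITION: Use the scheme of Section 4 with $s_k$ a small multiple of $1/\ell(2^k)$. For $c\in\mathcal C$,
$$b_k\le\int_0^1\exp(-\kappa Kt^d)\,dt\le C2^{-k}.$$
So (8) gives $R(t_k)\le C2^{-k}$. The lengths of the stages give $2^{k+1}\le t_k\le C2^{(d+2)k}\ell(2^k)$. For $t_k\le n<t_{k+1}$ we obtain $R(n)\le C2^{-k}$ and $n\le C2^{(d+2)k}\ell(n)$, which prove (9).

NECESSARY CONDITION: Let a non-degrading scheme satisfy (9). For a large constant $A_1$ put
$$h_k=2^{-k},\quad\ell_k=\ell(2^{(d+3)k}),\quad\lambda_k=\frac{h_k^d}{A_1\ell_k},\quad n_k=\Big\lceil\frac1{\lambda_kh_k^2}\Big\rceil.$$
Call $k$ *regular* if $\ell_k\le k^2$. It suffices to bound $\sum1/\ell_k$ over large regular $k$. For these $k$ we have $n_k\le2^{(d+3)k}$, so $A_1$ can be chosen to make $R(n_k)\le h_k/4$.

Partition $\mathcal A$ into cells $B_1,\dots,B_D$ of measure $1/D$. Write $E_0$ and $\Pr_0$ for the flat environment, and define
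$$V_i(n)=\sum_{t<n}P_t(B_i),\qquad Z_k=\sum_iE_0\min\{1,h_k^2V_i(n_k)\}^2.$$
The martingale property will bound $\sum\lambda_kZ_k$, while the assumed rate will force $Z_k$ to be large.

*Step 1: an upper bound.* Put $n_0=0$ and $\lambda(t)=\lambda_k$ for $n_{k-1}\le t<n_k$. Then $\lambda_{k+1}\le2^{-d}\lambda_k$ and $\sum_{t<n_k}\lambda(t)\le3h_k^{-2}$.

Fix $i$ and $\theta\in(0,1)$, and let $\tau$ be the first $t$ with $P_t(B_i)>\theta\lambda(t)/3$. If $h_k^2V_i(n_k)>\theta$, then $\tau<n_k$. Optional stopping of the nonnegative martingale $P_t(B_i)$ gives
$$\sum_k\lambda_k\Pr\nolimits_0\{h_k^2V_i(n_k)>\theta\}\le CE_0[\lambda(\tau);\tau<\infty]\le\frac C{\theta D}.$$
Multiply by $2\theta$, integrate over $(0,1)$ and sum over $i$. This yields
$$\sum_k\lambda_kZ_k\le C.\tag{11}$$

*Step 2: many cells must look promising.* Fix a large regular $k$, and write $h=h_k$, $n=n_k$, $q=2h^d$. Let $G$ contain each cell independently with probability $q$, and take $r=(1+h\mathbf 1_G)/2$. Write $E_1$ for expectation in this random environment.

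If $\mu(G)\ge q/2$, the environment belongs to $\mathcal C$ and its excess penalty is $h(1-P_n(G))/2$. For large $D$ this happens with probability at least $1/2$. Hence $E_1P_n(G)\ge1/4$.

Put $\xi_t=1-2\beta(t)$ and
$$L_i(t)=\prod_{v<t}\big(1+h\xi_v\mathbf 1\{\alpha(v)\in B_i\}\big),\qquad L_i=L_i(n).$$
The averaged law of the history has density $\prod_i(1-q+qL_i)$ with respect to $\Pr_0$. The posterior probability of $B_i\subset G$ is $qL_i/(1-q+qL_i)\le2qL_i$.

Let $F_i=\{\max_{t\le n}L_i(t)\ge2\}$ and $H=\sum_i\Pr_0(F_i)$. Stopping the $\Pr_0$-martingale $L_i(t)$ when it first reaches $2$ gives
$$E_0[L_i;F_i]\le3\Pr\nolimits_0(F_i),\qquad E_0[(L_i-1)^2;F_i^c]\le4h^2E_0V_i(n).$$
Thus the largest posterior probability has $E_0$-mean at most $4q+6qH$.

Let $\psi(z)=z-\log(1+z)$, so that $\psi(z)\le\min\{z^2,|z|\}$ for $z\ge-1/2$. Since $E_0L_i=1$, the relative entropy of $\Pr_0$ with respect to the averaged law is
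$$\sum_iE_0\,\psi(q(L_i-1))\le4q^2h^2n+4qH.$$
The posterior mean of $P_n(G)$ is at most the largest posterior probability. By Pinsker's inequality, total variation is at most the square root of half the relative entropy. Therefore
$$\tfrac14\le E_1P_n(G)\le4q+6qH+\sqrt{2q^2h^2n+2qH}.$$
Along regular $k$, both $q$ and $q^2h^2n=O(k^2h^d)$ tend to zero. Hence $qH\ge1/100$ for large regular $k$.

*Step 3: comparison of $H$ and $Z_k$.* Under $\Pr_0$, the martingale $W_i(t)=\sum_{v<t}\xi_v\mathbf 1\{\alpha(v)\in B_i\}$ has predictable quadratic variation $V_i(t)$, and $\log L_i(t)\le hW_i(t)$. Let $\zeta$ be the largest $t\le n$ with $h^2V_i(t)\le1$. It is a stopping time because $V_i$ is predictable.

The Burkholder–Rosenthal inequality (Burkholder (1973)) states that
$$E\max_t X_t^4\le C\Big(E\langle X\rangle_\infty^2+E\sum_t|X_{t+1}-X_t|^4\Big)$$
for a martingale $X$ starting at zero. Applied to $W_i(t\wedge\zeta)$, with Markov's inequality, it gives
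$$\Pr\nolimits_0(F_i)\le\Pr\nolimits_0\{h^2V_i(n)>1\}+Ch^4E_0[V_i(\zeta)^2+V_i(\zeta)].$$
Summing over $i$ yields $H\le CZ_k+Ch^4n$.

Since $qh^4n=O(k^2h^2)\to0$, Step 2 now gives $Z_k\ge1/(Cq)$, that is, $1/\ell_k\le C\lambda_kZ_k$. One sufficiently large $D$ serves any finite set of large regular indices. Thus (11) bounds all the finite sums of $1/\ell_k$ over such indices, and (10) follows. ■

For example, $\ell(n)\sim\log n\,(\log\log n)^{a}$ is attainable exactly when $a>1$. For a single prescribed time $n$, sampling $\lceil n^{d/(d+2)}\rceil$ candidates and applying Lemma 1 gives a non-degrading scheme with $R(n)\le Cn^{-1/(d+2)}$. The factor $\ell$ therefore arises from requiring one such scheme to work at all times.

If $\mu$ is uniform on $[0,1]^m$, the functions with a given Lipschitz constant lie in $\mathcal C$ with $d=m$ and a suitable $\kappa$. On them our scheme attains the exponent $1/(m+2)$, which is minimax among all algorithms (Kleinberg, Slivkins and Upfal (2008)). The necessity of (10) is asserted for $\mathcal C$, and not for this subclass.

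It remains to compare with the earlier families. Following Börgers, Morales and Sarin (2004), call a scheme *monotone* if, in every environment, the probability of the set of maximizers of $r$ never decreases in conditional expectation.

**Theorem 4** *(a) No scheme of the form (1) has $R(n)=O(n^{-\rho})$ for any $\rho>0$.*

*(b) If a monotone scheme has $R(n)=O(n^{-\rho})$ with $0<\rho<1/2$, then $(1-\rho)(1-2\rho)\ge d\rho$. Hence*
$$\rho\le\frac{d+3-\sqrt{(d+3)^2-8}}4<\frac1{d+2}.$$

PROOF: Assume $R(n)\le C_0n^{-\rho}$ and fix a large $n$.

(a) Put $h=8C_0n^{-\rho}\le1/4$ and $r=1/2+h\mathbf 1_G$, where $\mu(G)=1/2$. The process $X_t=P_t(G^c)$ satisfies $EX_n\le1/8$, and its conditional drift is $-h\varepsilon_tX_t(1-X_t)\ge-h\varepsilon_t/4$.

Let $\tau$ be the first $t$ at which $\Theta_t=\sum_{v<t}\varepsilon_v(1-\beta(v))$ reaches $1/(4h)$. Since $r\ge1/2$,
$$E\sum_{t<\tau\wedge n}\varepsilon_t\le2E\Theta_{\tau\wedge n}\le\frac1{2h}+2.$$
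Hence $EX_{\tau\wedge n}\ge1/4$, and so $\Pr(\tau\le n)\ge1/8$.

The measure $P_t$ consists of atoms at earlier actions and of $\mu$ with coefficient at most $e^{-\Theta_t}$. Put $n'=\lfloor e^{1/(4h)}\rfloor$ and choose $B\subset G$ with $\mu(B)=q=1/(32n)$. The probability that $\tau\le n$ and $B$ is visited before $n'$ is at most $q(n+1)\le1/16$. So with probability at least $1/16$ the set $B$ is not visited before $n'$, and then $P_{n'}(B)\le q$.

This event has the same probability for the reward $r+q^{1/d}\mathbf 1_B$, whose environment belongs to $\mathcal C$. Thus $R(n')\ge q^{1/d}/32$. This is a contradiction, since $n'$ grows faster than every power of $n$.

(b) If $\max r<1$, monotonicity extends to every measurable subset $B$ of the maximizers: apply it to $r+t\mathbf 1_B$ and let $t\downarrow0$.

For a small constant $a$ put $q=an^{\rho-1}$, $h=(q/4)^{1/d}$ and $n'=\lfloor n/h^2\rfloor$. Take $D$ cells of equal measure. Make each cell *live* with probability $1/2$ and *marked* with probability $q$, all independently. The base environment has $r=1/2$ on live cells and $r=0$ elsewhere. The alternative adds $h$ on the union $G$ of the marked live cells. For large $D$, both belong to $\mathcal C$ except with probability at most $1/n'$.

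Consider the base environment, and let $U_t$ be the union of the cells not visited before $t$. For $t\le n$, the expected weight of the non-live cells is at most $C(t+1)^{-\rho}$. Given the history, each unvisited cell is non-live with probability $1/2$, so $EP_t(U_t)\le C(t+1)^{-\rho}$ as well. Thus at most $Cn^{1-\rho}$ cells are visited before $n$, in expectation. Monotonicity, applied to the live cells visited before $n$, gives $EP_t(U_n)\le Cn^{-\rho}$ for all $t\ge n$.

Consider an intermediate experiment that adds $h$ only from time $n$ onward, and only on $G\cap U_n$. It can be coupled to agree with the alternative unless a marked cell is visited before $n$. The marks are independent of the base history, so this has probability at most $Ca$. By the same independence, the relative entropy of the base experiment with respect to the intermediate one, for the cells and the history up to $n'$, is at most $Ch^2qn'n^{-\rho}\le Ca$.

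For small $a$, the base and alternative laws are therefore within $1/4$ in total variation. Since $EP_{n'}(G)\le q$ in the base experiment, we obtain $R(n')\ge h/2$ for large $n$. Hence $h^{1-2\rho}\le Cn^{-\rho}$, and letting $n\to\infty$ proves the claim. ■
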